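\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\la{\langle}
\def\ra{\rangle}
\def\x{\mathbf{x}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\bS{\mathbb{S}}
\def\LL{\mathcal{L}}
\def\im{{\rm Im}\,}
\def\re{{\rm Re}\,}

\begin{document}

\title[Sums of squares of the same degree]{The $\ell_1$-distance from nonnegative polynomials to sums of squares of the same degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a fixed number $n$ of variables, every nonnegative polynomial $f$ of degree $2d$ is within $\ell_1$-distance $O(\Vert f\Vert_1/\log^4 d)$ of a sum of squares of degree at most $2d$. More generally, for $n\geq3$ and $2\leq k\leq d$, the worst relative error in approximating nonnegative polynomials of degree $2k$ by sums of squares of degree $2d$ has exact order $(k/(d\log k))^4$.
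\end{abstract}

\keywords{Nonnegative polynomials; sums of squares; weighted approximation; truncated moments}
\subjclass{11E25 41A25 44A60 90C22}

\maketitle

\section{Introduction}

We study how far a nonnegative polynomial can be from the sums of squares (s.o.s.) of its own degree, when distance is measured by the $\ell_1$-norm of the coefficients.

Two regimes are classical. In fixed degree at least four, Blekherman \cite{blek} showed that s.o.s. become rare among nonnegative polynomials as the number $n$ of variables grows. For a fixed nonnegative polynomial $f$, the $\ell_1$-distance $\rho_d(f)$ to the s.o.s. of degree at most $2d$ tends to zero as $d$ grows, by Berg, Christensen and Ressel \cite{berg}; see also Lasserre and Netzer \cite{ln}. Lasserre \cite{las} proved that a closest s.o.s. is obtained by increasing only the coefficients of $1,x_1^{2d},\ldots,x_n^{2d}$.

Quantitative results in the second regime are recent. For $f$ of degree $2k$ and nonnegative on $[-1,1]^n$, Gribling, de Klerk and Vera \cite{gkv} obtain the relative error $O(k^2\log^3d/d^2)$ in the $\ell_1$-norm of the Chebyshev coefficients, once $d/\log d$ exceeds a multiple of $k^2$. They point out that no rate was known for $\rho_d(f)$ itself. Klep, Magron and Sch\"otz \cite{kms} bound the degree needed for a different perturbation. Taveira Blomenhofer et al. \cite{opt} have announced, with Lean certificates, the optimal rate $d^{-4}$ for Putinar representations on the box, with constants depending on $\deg f$. In all these results the error becomes small because the squares have much larger degree than $f$.

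However, the theorem of \cite{las} also applies when $2d=\deg f$. In this note we ask how large the correction is in that case, and we find that {\it the degree need not be raised at all}. For every nonnegative $f$ of degree at most $2d$, with $d\geq2$,
\[f+\frac{C\,\Vert f\Vert_1}{\log^4 d}\,\Big(1+\sum_{i=1}^nx_i^{2d}\Big)\quad\mbox{is a s.o.s.},\]
where $C$ depends only on $n$. Thus the $\ell_1$-gap between the two cones closes as their common degree grows. The rate is optimal for every $n\geq3$, and for these $n$ we determine the order of the worst error for every pair of degrees. For $n=2$ our bounds do not match: the upper bound has exponent $4$ and the lower bound has exponent $6$.

The logarithm comes from the corners of the weight $\max(1,|t|)$ at $t=\pm1$. A monomial of degree $d$ varies there on the scale $1/d$, while weighted polynomials of degree $d$ can resolve the finer scale $1/(d\log d)$. We exploit this with standard tools of weighted approximation \cite{st} and with the squared kernel method of \cite{rez,ff}. The exponent $4$ parallels \cite{opt} and the Fefferman--Phong inequality \cite{fp}. The lower bound combines growth estimates for polynomials, as in Stengle \cite{stengle}, with the rescaling of a polynomial that is not a s.o.s., as in Scheiderer \cite{sch}. The Choi--Lam and Motzkin polynomials also provide lower bounds in \cite{opt}.

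\section{Main result}

\subsection{Notation and definitions}
Fix $n\geq2$ and write $\x=(x_1,\ldots,x_n)$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. Numbered constants also depend only on $n$. Let $\R[\x]_d$ be the space of polynomials of degree at most $d$, and let $\Sigma[\x]_d\subset\R[\x]_{2d}$ be the closed convex cone of s.o.s. For $f=\sum f_\alpha\x^\alpha$ put $\Vert f\Vert_1=\sum|f_\alpha|$. Euclidean norms and the norm of $\ell_2$ are written $|\cdot|$, except that $|\alpha|=\sum\alpha_i$ for a multi-index. Finally,
\[\la t\ra:=\max(1,|t|),\qquad w(\x):=\prod_{i=1}^n\la x_i\ra.\]

\subsection*{Best $\ell_1$-approximation}
For $f\in\R[\x]_{2d}$ let $\rho_d(f):=\min\{\Vert f-g\Vert_1:g\in\Sigma[\x]_d\}$. Let $\LL_d$ be the set of linear functionals $L$ on $\R[\x]_{2d}$ that are nonnegative on $\Sigma[\x]_d$ and satisfy $|L(\x^\alpha)|\leq1$ for $|\alpha|\leq2d$. By \cite[Theorem 2.1 and its proof]{las},
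\begin{equation}\label{dual}
\rho_d(f)=\max\,\{-L(f):L\in\LL_d\},
\end{equation}
and there are $\lambda_0,\ldots,\lambda_n\geq0$ such that
\begin{equation}\label{primal}
f+\lambda_0+\sum_{i=1}^n\lambda_ix_i^{2d}\in\Sigma[\x]_d,\qquad\sum_{i=0}^n\lambda_i=\rho_d(f).
\end{equation}

\subsection*{Poisson integrals}
If $p$ is a complex polynomial in one variable, then in the upper or lower half-plane $\log|p|$ is at most the Poisson integral of its values on $\R$. Equality holds if $p$ has no zero in that open half-plane. Both facts follow by factoring $p$. The inequality extends to vector-valued $p$ by taking inner products with unit vectors. We put
\[H(\zeta):=\frac1\pi\int_\R\frac{|\im\zeta|\,\log\la t\ra}{|t-\zeta|^2}\,dt\qquad(\zeta\notin\R),\]
and $H(t):=\log\la t\ra$ on $\R$. Since $\la t\ra\geq|t|$, we have $H(\zeta)\geq\log|\zeta|$.

\subsection*{A complex neighbourhood of the real line}
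For an even integer $D\geq2$ let
\[\Omega_D:=\{\zeta:|\zeta|^D<1/(2n)\}\ \cup\ \{\pm\tau e^{i\varphi}:\tau>0,\ |\varphi|<1/D\}.\]
In the two sectors, $\re\zeta^D\geq|\zeta|^D\cos1\geq|\zeta|^D/2$. Therefore
\begin{equation}\label{S}
\Big|1+\sum_{i=1}^n\zeta_i^D\Big|\ \geq\ \frac12\max_i\la\zeta_i\ra^D\qquad\mbox{on }\Omega_D^n.
\end{equation}

\subsection{Preliminary results}
The first lemma turns a pointwise bound into a bound for $L$, with a loss that is polynomial in $d$.

\begin{lem}\label{box}
Let $L\in\LL_d$ and $\beta\in\N^n$ with $|\beta|+n\leq2d$. If $h\in\R[\x]$ satisfies $|h(\x)|\leq\prod_i\la x_i\ra^{\beta_i}$ on $\R^n$, then $|L(h)|\leq Cd^n$.
\end{lem}
\begin{proof}
Round $\beta_i$ up to an even integer $b_i$. Then $\sum b_i\leq2d$, and $h$ has degree at most $b_i$ in $x_i$. For $b=b_i$ choose real nodes $t_0,\ldots,t_b$ at which the bounded function $|\det(t_\nu^j/\la t_\nu\ra^b)_{0\leq j,\nu\leq b}|$ is at least half its supremum. By Cramer's rule, Lagrange interpolation in degree $b$ takes the form
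\[p=\sum_\nu\frac{p(t_\nu)}{\la t_\nu\ra^b}\,u_\nu,\qquad|u_\nu(t)|\leq2\la t\ra^b.\]
Interpolating in each variable writes $h$ as a combination, with coefficients in $[-1,1]$, of at most $(2d+1)^n$ products $\prod_iu_i(x_i)$, where $|u_i|\leq a_i:=2(1+x_i^{b_i})$. The univariate polynomials $a_i\pm u_i$ are nonnegative, hence s.o.s. By induction, the identity
\[2(aa'\pm uu')=(a+u)(a'\pm u')+(a-u)(a'\mp u')\]
gives $\prod a_i\pm\prod u_i\in\Sigma[\x]_d$. So $|L(\prod u_i)|\leq L(\prod a_i)\leq4^n$.
\end{proof}

The next lemma is the source of the logarithm.

\begin{lem}\label{approx}
There is $C_0$ with the following property. Let $D\geq2$ be even, let $m\geq C_0D$ be an integer, and put $R:=m\log D/D$. If $F:\Omega_D^n\to\ell_2$ is bounded, holomorphic, and real on $\R^n$, then there is a polynomial $p$ with coefficients in real $\ell_2$, of degree at most $m$ in each variable, such that
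\[|F-p|\leq Ce^{-cR}\,w^m\,\sup_{\Omega_D^n}|F|\qquad\mbox{on }\R^n.\]
The same holds for scalar $F$, with scalar $p$.
\end{lem}
\begin{proof}
Let $\Gamma\subset\Omega_D$ be the oriented boundary of the domain defined like $\Omega_D$, but with the bounds $1/(4n)$ and $1/(2D)$ in place of $1/(2n)$ and $1/D$. On $\Gamma$ we have $|\zeta|\geq\max(c,1-C/D)$ and $|\im\zeta|\geq c|\zeta|/D$. Also $\int_\Gamma|\zeta|^{-2}|d\zeta|\leq C$. We claim that
\begin{equation}\label{Hlow}
H(\zeta)\geq c\,\log D/D\qquad(\zeta\in\Gamma).
\end{equation}
By symmetry let $\zeta$ lie in the first quadrant. If $|\zeta|\geq1+D^{-1/2}$, use $H\geq\log|\zeta|$. Otherwise $u:=|\zeta-1|\leq3$, and
\[H(\zeta)\geq\frac{\im\zeta}{\pi}\int_u^4\frac{\log(1+s)}{(s+u)^2}\,ds\geq c\,\im\zeta\,\log(4/u).\]
This suffices if $\im\zeta\geq D^{-1/2}$. In the remaining case $u\leq\min(3,CD^{-1/2})$, so $\log(4/u)\geq c\log D$. As $\im\zeta\geq c/D$, (\ref{Hlow}) follows.

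Let $B$ be the monic polynomial whose zeros are the $m$ zeros of $1+t^{2m}$ in the lower half-plane, so that $|B(t)|^2=1+t^{2m}$ on $\R$. Put $B_\zeta=B$ if $\im\zeta>0$, and let $B_\zeta$ have the conjugate coefficients if $\im\zeta<0$. The Poisson formula gives $|B_\zeta(\zeta)|\geq e^{mH(\zeta)}$.

First let $F$ depend on one variable, with $|F|\leq1$. For real $t$, Cauchy's formula reads
\[F(t)=F(0)+\frac1{2\pi i}\int_\Gamma\frac{t\,F(\zeta)}{\zeta(\zeta-t)}\,d\zeta,\]
since the kernel is $O(|\zeta|^{-2})$ at infinity. Define
\[EF(t):=\frac1{2\pi i}\int_\Gamma\frac{t\,F(\zeta)}{\zeta(\zeta-t)}\,\frac{B_\zeta(t)}{B_\zeta(\zeta)}\,d\zeta.\]
Because $\zeta-t$ divides $B_\zeta(\zeta)-B_\zeta(t)$, the difference $F-EF$ is a polynomial of degree at most $m$. Moreover $|t/(\zeta-t)|\leq1+|\zeta|/|\im\zeta|\leq CD$ and $e^{-H(\zeta)}\leq1/|\zeta|$. So the kernel of $E$ has $L^1(\Gamma)$-norm at most
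\[CD\,\la t\ra^m\int_\Gamma e^{-(m-1)H(\zeta)}\,\frac{|d\zeta|}{|\zeta|^2}\ \leq\ Ce^{-cR}\la t\ra^m.\]
Here we used (\ref{Hlow}) and $D\leq e^{R/C_0}$, with $C_0$ large.

In $n$ variables let $E_i$ act on the $i$-th variable. These operators commute by Fubini's theorem, so $p:=\prod_i(I-E_i)F$ is a polynomial of degree at most $m$ in each variable. Expanding the product gives the required estimate. Finally, replace the coefficients of $p$ by their real parts.
\end{proof}

The exponent $4$ comes from the following fact about cubics. Related results on quartic regularization are in Zhu and Cartis \cite{zc}. Here it is essential that the constant does not depend on the cubic.

\begin{lem}\label{cubic}
If $p\in\R[\x]_3$ and $p+|\x|^4\geq0$ on $\R^n$, then $p+C|\x|^4\in\Sigma[\x]_2$.
\end{lem}
\begin{proof}
Let $L$ be a functional on $\R[\x]_4$ that is positive on nonzero squares. We construct a positive measure $\mu$ that agrees with $L$ on $\R[\x]_3$ and has $\int|\x|^4d\mu\leq CL(|\x|^4)$. Then $L(p)=\int p\,d\mu\geq-CL(|\x|^4)$. Such $L$ are dense in the dual of the closed cone $\Sigma[\x]_2$, so the lemma follows.

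To construct $\mu$ we may rescale $L$ and $\x$ so that $L(1)=L(|\x|^4)=1$. By the Cauchy--Schwarz inequality, all moments of $L$ then lie in $[-1,1]$. Choose orthonormal coordinates $u$, centred at the mean $L(\x)$, in which
\[(L(u_iu_j))=\Delta:={\rm diag}(\sigma_i^2),\qquad0<\sigma_1\leq\cdots\leq\sigma_n\leq1.\]
Cauchy--Schwarz also gives $|L(u_iu_ju_l)|\leq C\sigma_i$.

Split the tensor $T=(L(u_iu_ju_l))$ according to the smallest index of an entry. The part with smallest index $i$ is a symmetric tensor on $V_i:={\rm span}(e_i,\ldots,e_n)$ with entries at most $C\sigma_i$ in modulus. Expand it in a fixed basis of cubes of unit vectors of $V_i$. This gives
\[T=\sum_{\nu=1}^J\gamma_\nu s_\nu\,v_\nu^{\otimes3},\qquad|\gamma_\nu|\leq C,\quad|v_\nu|=1,\]
where $J$ depends only on $n$, and for each $\nu$ there is an $i$ with $s_\nu=\sigma_i$ and $v_\nu\in V_i$. In particular $s_\nu^2v_\nu v_\nu^T\preceq\Delta$.

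Let $Z_\nu$ be the centred random variable whose two values are the roots of $z^2=(2J\gamma_\nu/s_\nu)z+s_\nu^2$. Its second, third and fourth moments are $s_\nu^2$, $2J\gamma_\nu s_\nu$ and $4J^2\gamma_\nu^2+s_\nu^4$. In the coordinates $u$, let $\mu$ give weight $1/(2J)$ to the law of each $Z_\nu v_\nu$, and weight $1/2$ to the centred Gaussian with covariance $2\Delta-J^{-1}\sum s_\nu^2v_\nu v_\nu^T\succeq\Delta$. Then $\mu$ has mean zero, covariance $\Delta$, third moments $T$, and fourth moments bounded by $C$.
\end{proof}

\begin{lem}\label{strip}
Let $\bS:=\{s\in\C:|\im s|<1\}$. Let $F$ be holomorphic on $\bS^n$, with $|F|\leq1$ there and $F\geq0$ on $\R^n$. For every $r\geq1$ there is a holomorphic $g:\bS^n\to\ell_2$, real on $\R^n$, such that $|g|\leq Ce^{Cr}$ on $\bS^n$ and
\[\big|F+C_1r^{-4}-|g|^2\big|\leq Ce^{-cr}\qquad\mbox{on }\R^n.\]
\end{lem}
\begin{proof}
For a function $\phi$ on $\R^j$ write $\phi_r(y)=r^j\phi(ry)$. The spectrum of a function is the support of its Fourier transform.

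We first recall the classical approximation by functions with bounded spectrum. In one variable, take $\hat\phi$ smooth, real, even, supported in $[-1,1]$, and equal to $1$ on $[-1/2,1/2]$. Then $F-\phi_r*F$ is the sum of $(\phi_{2\tau}-\phi_\tau)*F$ over $\tau=r,2r,4r,\ldots$. Each of these kernels has two parts, with spectra in $\pm[\tau/2,2\tau]$. On the lines $\R\pm i/2$, respectively, these parts have $L^1$-norm at most $Ce^{-c\tau}$. Shifting contours gives $|F-\phi_r*F|\leq Ce^{-cr}$ on $\R$.

Do this in each variable and add a constant $Ce^{-cr}$. We obtain $G\geq0$ with spectrum in $[-r,r]^n$ and $|F-G|\leq Ce^{-cr}$ on $\R^n$. By Cauchy's estimates for $F$, the derivatives of $G$ of order at most $4$ are bounded by $C$ on $\R^n$.

Let $T_z(y)$ be the cubic Taylor polynomial of $y\mapsto G(z+y)$. Then $|G(z+y)-T_z(y)|\leq C|y|^4$. By Lemma \ref{cubic}, $T_z(y)+A|y|^4$ is a s.o.s. for all $z\in\R^n$, with $A$ depending only on $n$.

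Fix a real even function $K$ on $\R^n$ with $\int K^2=1$, whose Fourier transform is smooth, nonnegative, compactly supported, and positive on $[-2,2]^n$. Put
\[U(s):=G(s)-\int(K^2)_r(s-z)\,\big[T_z(s-z)+A|s-z|^4\big]\,dz.\]
Taylor's estimate gives $|U|\leq Cr^{-4}$. The integral is a constant plus a sum of convolutions of derivatives of $G$ with Schwartz functions, so $U$ has spectrum in $[-r,r]^n$. Since $\widehat{K^2}>0$ on $[-2,2]^n$, there is a real Schwartz function $\psi$ with $\hat\psi\,\widehat{K^2}=1$ near $[-1,1]^n$. Hence $U=(K^2)_r*\tilde U$, where $\tilde U:=\psi_r*U$ satisfies $|\tilde U|\leq C_1r^{-4}$. We arrive at the exact identity
\begin{equation}\label{exact}
G(s)+C_1r^{-4}=\int(K^2)_r(s-z)\,\sigma_z(s-z)\,dz,
\end{equation}
where $\sigma_z(y):=T_z(y)+A|y|^4+\tilde U(z)+C_1r^{-4}$. This is a s.o.s. with coefficients bounded by $C$. So $\sigma_z=\sum_lq_{z,l}^2$, with $\binom{n+2}{2}$ real quadratics whose coefficients are bounded by $C$.

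For real $s$, the integrand of (\ref{exact}) is a Schwartz function of $z$ with spectrum in $[-Cr,Cr]^n$. By Poisson summation, the integral equals its Riemann sum over $(c_1/r)\Z^n$ if $c_1$ is small. Thus $G+C_1r^{-4}=|g|^2$ on $\R^n$, with
\[g(s):=\big(c_1^{n/2}K(r(s-z))\,q_{z,l}(s-z)\big)_{z\in(c_1/r)\Z^n,\ l}.\]
The Paley--Wiener estimate $|K(\zeta)|\leq C(1+|\zeta|)^{-n-3}e^{C|\im\zeta|}$ bounds the $(z,l)$ entry on $\bS^n$ by $Ce^{Cr}(1+r|s-z|)^{-n-1}$. Hence $g$ is holomorphic with values in $\ell_2$, and $|g|\leq Ce^{Cr}$.
\end{proof}

\begin{prop}\label{sos}
Let $D,m,R$ be as in Lemma \ref{approx}, with $C_0$ large enough. Let $F$ be holomorphic on $\Omega_D^n$, with $|F|\leq1$ there and $F\geq0$ on $\R^n$. Then there is a s.o.s. $\sigma$, of degree at most $2m$ in each variable, such that
\[|F+C_2R^{-4}-\sigma|\leq Ce^{-cR}\,w^{2m}\qquad\mbox{on }\R^n.\]
\end{prop}
\begin{proof}
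The domain $\Omega_D\neq\C$ is star-shaped and invariant under conjugation. The Riemann map $\Phi:\Omega_D\to\bS$ with $\Phi(0)=0$ and $\Phi'(0)>0$ commutes with conjugation, so it maps $\R$ onto $\R$. Applying $\Phi$ in each variable, we see that Lemma \ref{strip} holds on $\Omega_D^n$ with the same constants.

Use it with $r=c_2R$, and approximate $g$ by the polynomial $p$ of Lemma \ref{approx}. If $c_2$ is small, then on $\R^n$
\[|g-p|\leq Ce^{Cr-cR}w^m\leq Ce^{-cR/2}w^m.\]
Enlarging $C_0$ ensures $r\geq1$. The polynomial $\sigma:=|p|^2$ is a finite s.o.s., because the coefficients of $p$ span a finite-dimensional space. Since $|g|\leq C$ on $\R^n$, it satisfies the required estimate with $C_2=C_1c_2^{-4}$.
\end{proof}

\subsection{The result}
For $2\leq k\leq d$, the worst relative error of the best $\ell_1$-approximation is
\[\delta_n(k,d):=\sup\,\{\rho_d(f):\ f\in\R[\x]_{2k},\ f\geq0\mbox{ on }\R^n,\ \Vert f\Vert_1\leq1\}\ \leq\ 1.\]
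By Hilbert's theorem, $\delta_2(2,d)=0$.

\begin{thm}\label{main}
Let $2\leq k\leq d$ and $\theta:=k/(d\log k)$.

{\rm (a)} For every $n\geq2$ one has $\delta_n(k,d)\leq C\theta^4$.

{\rm (b)} If $n\geq3$ then $\delta_n(k,d)\geq c\,\theta^4$. If $n=2$ and $k\geq3$ then $\delta_2(k,d)\geq c\,\theta^6$.

In particular $\delta_n(d,d)\to0$ as $d\to\infty$, with exact order $(\log d)^{-4}$ when $n\geq3$.
\end{thm}

\begin{proof}
(a) Let $f\in\R[\x]_{2k}$ be nonnegative with $\Vert f\Vert_1\leq1$, and let $L\in\LL_d$. By (\ref{dual}) we must show that $L(f)\geq-C\theta^4$. Let $C_3$ be a large constant.

\smallskip
{\it Case 1: $d\geq C_3k$.} Take $D=2k$, $m=\lfloor d/(4n)\rfloor$ and $S=1+\sum x_i^{2k}$. For large $C_3$ we have $m\geq C_0D$, $n(2m+2k)+n\leq2d$, and $R\geq c/\theta$. By (\ref{S}), Proposition \ref{sos} applies to $F=f/(2S)$. Multiplying its conclusion by $2S$ gives
\[|f+2C_2R^{-4}S-2S\sigma|\leq Ce^{-cR}w^{2m+2k}.\]
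As $S\sigma\in\Sigma[\x]_d$ and $L(S)\leq n+1$, Lemma \ref{box} yields
\[L(f)\geq-CR^{-4}-Cd^ne^{-cR}.\]
With $u=d/k\geq C_3$, we have $\theta\log d\leq1/u+\log u/(u\log2)$. So $d^n\leq e^{cR/2}$ if $C_3$ is large, and $L(f)\geq-CR^{-4}\geq-C\theta^4$.

\smallskip
{\it Case 2: $d<C_3k$.} Now $\theta\geq1/(C_3\log d)$, so it suffices to prove $L(f)\geq-C(\log d)^{-4}$ for large $d$. There is no room for a multiplier such as $S$, and we use a partition of unity on projective space instead.

Homogenize to degree $2d$ in $X=(X_0,\ldots,X_n)$. Then $f=\sum_{|\alpha|=2d}f_\alpha X^\alpha$ is a nonnegative form, and $L$ acts on forms of degree $2d$. By {\it chart $j$} we mean the substitution $X_j=1$. In every chart, $L$ is an element of $\LL_d$ in the $n$ remaining variables, and $w$ will refer to those variables.

Let $M$ be a large integer, and put
\[m=\lfloor d/(n+1)^3\rfloor,\qquad D=2\lceil d/M\rceil,\qquad\eta=d^{-n-1}.\]
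For $d$ large in terms of $M$, we have $m/D\geq cM$ and $R\geq cM\log d$, with $c$ independent of $M$. We can therefore fix $M$, depending only on $n$, so that for large $d$ we have $m\geq C_0D$ and the factors $e^{-cR}$ in Lemma \ref{approx} and Proposition \ref{sos} are at most $\eta$.

Let $S=\sum_{i=0}^nX_i^D$ and $N=(n+1)M$. Every monomial of $S^N$ is divisible by some $X_j^{MD}$, hence by $X_j^{2d}$. Assigning each monomial to one such $j$ gives $S^N=\sum_jA_j$. The functions $\chi_j:=A_j/S^N$ are homogeneous of degree $0$, nonnegative at real points, and have sum $1$. In chart $j$, the polynomial $A_j$ has degree at most $DN-2d$ and $\ell_1$-norm at most $(n+1)^N$. So by (\ref{S}),
\begin{equation}\label{chi}
|\chi_jX^\beta|\leq C\quad\mbox{on $\Omega_D^n$ in chart $j$, whenever }|\beta|\leq2d.
\end{equation}

In chart $j$, Lemma \ref{approx} and Proposition \ref{sos} now provide polynomials $p_{j,\alpha}$ for $|\alpha|=2d$, and a s.o.s. $\sigma_j$, such that
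\begin{equation}\label{pj}
|\chi_jX^\alpha-p_{j,\alpha}|\leq C\eta\,w^m,\qquad|\chi_jf+\varepsilon-\sigma_j|\leq C\eta\,w^{2m},
\end{equation}
where $0\leq\varepsilon\leq C(\log d)^{-4}$. We homogenize them to degree $2d$ using $X_j$. Since $2mn+n\leq2d$, Lemma \ref{box} applies in chart $j$ to $\sum_\alpha f_\alpha p_{j,\alpha}+\varepsilon-\sigma_j$ and gives
\begin{equation}\label{local}
\sum_\alpha f_\alpha L(p_{j,\alpha})\geq-\varepsilon-C/d.
\end{equation}
It remains to show that the charts fit together, in the sense that
\begin{equation}\label{glue}
\Big|L(X^\alpha)-\sum_{j=0}^nL(p_{j,\alpha})\Big|\leq C/d\qquad(|\alpha|=2d).
\end{equation}
Indeed, (\ref{local}) and (\ref{glue}) give $L(f)\geq-(n+1)\varepsilon-C/d$.

Fix $\alpha$, and an index $l$ with $\alpha_l\geq2d/(n+1)$. Put $b=n(m+1)$. For large $d$ we have $n(b+1)\leq\alpha_l$. In particular $X^\alpha=X^\gamma X_l^b$ with $\gamma\in\N^{n+1}$ and $|\gamma|=2d-b$. By (\ref{chi}) and Lemma \ref{approx}, in each chart $j$ there is a polynomial $Q_j$ of total degree at most $nm\leq b$ such that
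\begin{equation}\label{Qj}
|\chi_jX_l^b-Q_j|\leq C\eta\,w^m.
\end{equation}
Homogenize $Q_j$ to degree $b$. By (\ref{pj}) and (\ref{Qj}), in chart $j$,
\[|X^\gamma Q_j-p_{j,\alpha}|\leq C\eta\prod_{i\neq j}\la X_i\ra^{\gamma_i+m}.\]
The exponents have sum at most $2d-b+nm=2d-n$. So Lemma \ref{box} gives
\begin{equation}\label{first}
|L(X^\gamma Q_j)-L(p_{j,\alpha})|\leq C/d.
\end{equation}

By homogeneity, (\ref{Qj}) also gives $|\chi_jX_l^b-Q_j|\leq C\eta\max_i|X_i|^b$ for real $X$ with $X_j\neq0$, and by continuity for all real $X\neq0$. Sum over $j$, multiply by $X^\gamma$, and pass to chart $l$. The result is
\[\Big|X^\alpha-\sum_jX^\gamma Q_j\Big|\leq C\eta\prod_{i\neq l}\la X_i\ra^{\alpha_i+b}.\]
These exponents have sum $2d-\alpha_l+nb\leq2d-n$. By Lemma \ref{box}, $|L(X^\alpha)-\sum_jL(X^\gamma Q_j)|\leq C/d$. Together with (\ref{first}), this proves (\ref{glue}) and hence (a).

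\medskip
(b) Fix a nonnegative polynomial $q$ of degree $2\kappa$ in $n$ variables that is not a s.o.s. We take $\kappa=2$ if $n\geq3$ and $\kappa=3$ if $n=2$, using for instance the dehomogenized Choi--Lam and Motzkin forms \cite{cl}.

Suppose that (b) fails. Then $\delta_n(k,d)/\theta^{2\kappa}\to0$ along a sequence of pairs with $\kappa\leq k\leq d$. All limits below are taken along this sequence. Choose $\varepsilon\in(0,1]$, depending on the term of the sequence, so that
\[\varepsilon/\theta\to0,\qquad\delta_n(k,d)/\varepsilon^{2\kappa}\to0.\]
Put $a=\lfloor k/\kappa\rfloor$, $h=\varepsilon/a$, and $t(v)=2^{-1/a}(1+hv)$. Since $\theta\leq1/\log2$ and $a\geq k/(2\kappa)$,
\begin{equation}\label{small}
\varepsilon\to0,\qquad dh\log k\to0.
\end{equation}
The polynomial
\begin{equation}\label{test}
f(\x):=\varepsilon^{2\kappa}\,q\Big(\frac{2x_1^a-1}{\varepsilon},\ldots,\frac{2x_n^a-1}{\varepsilon}\Big)
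\end{equation}
is nonnegative, has degree at most $2k$, and satisfies $\Vert f\Vert_1\leq C$. By (\ref{primal}), $f+\lambda_0+\sum\lambda_ix_i^{2d}=|g|^2$ for some vector $g$ of real polynomials, with $\sum\lambda_i=o(\varepsilon^{2\kappa})$. Let
\[G(v):=\varepsilon^{-\kappa}g(t(v_1),\ldots,t(v_n)).\]
For fixed real $v$, (\ref{small}) shows that $(2t(v_i)^a-1)/\varepsilon\to v_i$ and that $t(v_i)^{2d}$ stays bounded. Hence
\begin{equation}\label{limit}
|G(v)|^2\to q(v)\qquad(v\in\R^n).
\end{equation}

For all real $v_i$, the mean value theorem gives $|2t(v_i)^a-1|\leq2\varepsilon|v_i|\la t(v_i)\ra^a$. As $\kappa a\leq d$, it follows that $|G(v)|\leq C\prod_i(1+|v_i|)^\kappa\la t(v_i)\ra^d$ on $\R^n$. Apply the Poisson inequality in one variable at a time, using that $1+|s|\leq\sqrt2\,|s\pm i|$ for real $s$. We obtain
\begin{equation}\label{growth}
|G(v)|\leq C\prod_{i=1}^n(1+|v_i|)^\kappa\,e^{dH(t(v_i))}\qquad(v\in\C^n).
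\end{equation}
If $0\leq\re\zeta<1$, then
\[H(\zeta)\leq\frac{2|\im\zeta|}{\pi}\int_0^\infty\frac{\log(1+s)}{(s+1-\re\zeta)^2}\,ds\leq C\,|\im\zeta|\,\log\frac{2}{1-\re\zeta}.\]
Fix $V\geq1$. Since $1-2^{-1/a}\geq1/(2a)$ and $h=o(1/a)$, eventually $0\leq\re t(s)\leq1-1/(4a)$ for all complex $s$ with $|s|\leq V$. For such $s$ we get $dH(t(s))\leq CVdh\log k$, which tends to zero by (\ref{small}). So (\ref{growth}) gives
\[\limsup\ \max_{|v_1|,\ldots,|v_n|\leq V}|G(v)|\leq CV^{n\kappa},\]
with $C$ independent of $V$.

Let $G^0$ be the Taylor polynomial of $G$ at $0$ of total degree $n\kappa$. For fixed $v$ and large $V$, Cauchy's estimates show that $\limsup|G(v)-G^0(v)|=O(1/V)$. Letting $V\to\infty$, we get $|G(v)-G^0(v)|\to0$. By (\ref{limit}), the polynomials $|G^0|^2\in\Sigma[\x]_{n\kappa}$ converge pointwise to $q$ on $\R^n$. This cone is closed and finite-dimensional, so $q$ is a s.o.s., a contradiction.
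\end{proof}

The statement displayed in the introduction follows from Theorem \ref{main}(a) with $k=d$, together with (\ref{primal}). Nonnegativity on $[-1,1]^n$ would not be enough, since $\rho_d(1-x_1^{2d})=1$ for all $d$. In dual form, the theorem says that a bounded positive semidefinite moment matrix is close to the moment matrix of a measure in every entry, including those of top degree.

\begin{cor}
Let $2\leq k\leq d$. For every $L\in\LL_d$ there is a finitely atomic positive measure $\mu$ on $\R^n$ such that
\[\Big|L(\x^\alpha)-\int\x^\alpha d\mu\Big|\leq C\Big(\frac{k}{d\log k}\Big)^4\qquad\mbox{for all }|\alpha|\leq2k.\]
For $n\geq3$ this is optimal up to the value of $C$.
\end{cor}
\begin{proof}
The moment vectors of degree $2k$ of such measures form a convex cone. Its dual is the cone of nonnegative polynomials in $\R[\x]_{2k}$. By the Hahn--Banach theorem, the $\ell_\infty$-distance from $(L(\x^\alpha))_{|\alpha|\leq2k}$ to the moment cone is the supremum of $-L(f)$ over nonnegative $f\in\R[\x]_{2k}$ with $\Vert f\Vert_1\leq1$. By (\ref{dual}), the supremum of these distances over $L\in\LL_d$ is $\delta_n(k,d)$.
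\end{proof}

\begin{ex}
Let $n=4$, let $q(v)=v_1^2v_2^2+v_2^2v_3^2+v_3^2v_1^2+v_4^4-4v_1v_2v_3v_4$ be the Choi--Lam form, and put
\[f_a(\x):=q(2x_1^a-1,\ldots,2x_4^a-1),\qquad a=1,2,\ldots\]
These polynomials have degree $4a$, and all have the same list of nonzero coefficients. Since $q$ is homogeneous, (\ref{test}) equals $f_a$ for every $\varepsilon$. So the proof of (b) applies with $k=2a$ and with $\rho_d(f_a)$ in place of $\delta_4(k,d)$. Combined with (a), it gives
\[c\,\Big(\frac{a}{d\log2a}\Big)^4\leq\rho_d(f_a)\leq C\,\Big(\frac{a}{d\log2a}\Big)^4\qquad(d\geq2a).\]
Thus no $f_a$ is a s.o.s., and its distance to the s.o.s. of its own degree has exact order $(\log2a)^{-4}$.
\end{ex}

\end{document}
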